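\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{braket}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\forr}{forr}
\DeclareMathOperator{\Real}{Re}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\ip}[2]{\langle}{\rangle}{#1,#2}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
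\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Ground state computations with a rising shift]{Ground state energy estimation and preparation\\ by relaxation with a rising shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a Hamiltonian with $M$ Pauli terms of total weight $\alpha$, together with a sparse guiding state whose squared overlap with the ground state $\psi$ is at least $\delta$. Chandra, Wang, and Zhang proved that the truncated power method estimates the ground state energy to error $\eps$ in $\widetilde O(M\norm{\psi}_1^2\alpha^3/(\delta\eps^3))$ arithmetic operations. We give a randomized classical algorithm that, after reading the input, needs only $\widetilde O(\sqrt M\,\norm{\psi}_1^2\alpha/(\delta\eps))$ operations. A deterministic version has $M$ in place of $\sqrt M$. Ground state preparation for gapped Hamiltonians improves in the same way, and both results extend to $\ell_p$-norms with $1\le p<2$.

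We also prove lower bounds. If the terms are black-box phased permutation matrices, the parameters are polynomially related, and $M$ is polynomially smaller than $(\alpha/\eps)^2$, then the randomized bound above is optimal in all parameters simultaneously, up to subpolynomial factors. For explicit Pauli inputs, its exponents of $\alpha/\eps$ and $1/\delta$ are optimal under the randomized strong exponential time hypothesis.
\end{abstract}

\maketitle

\section{Introduction}

The Guided Local Hamiltonian Problem (GLHP) asks for the ground state energy of a Hamiltonian, or for the ground state itself, when a state that overlaps the ground state is supplied with the input. Quantum computers solve it efficiently \cite{LT}, and the estimation version is BQP-complete at inverse-polynomial error \cite{GL}. Chandra, Wang, and Zhang \cite{CWZ} recently showed that the problem is classically tractable when the ground state $\psi$ has polynomially bounded $\ell_1$-norm. They analyzed the truncated power method (TPM) \cite{YZ,Kirby} and obtained a runtime that is cubic in the inverse error, whereas the quantum runtime is linear. They asked whether polynomial improvements are possible.

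In this work, we give a classical algorithm whose runtime is linear in the inverse error and whose leading term grows only as the square root of the number of terms in the Hamiltonian. We call it the \emph{rising shift method} (RSM). It changes one amplitude at a time and never truncates.

We keep the setting of \cite{CWZ}. The input is an $n$-qubit Hamiltonian $H=\sum_{j=1}^M h_jP_j$, where the $P_j$ are Pauli strings of any locality, and a unit vector $v$ listed by its $S$ nonzero amplitudes. Put $\alpha\coloneqq\sum_j\abs{h_j}$. In this introduction the ground state $\psi$ is unique and $\abs{\ip{\psi}{v}}^2\ge\delta$. Estimation means computing the ground state energy $E_0$ to additive error $\eps\le\alpha$. Preparation means writing down a unit vector $w$ with $\abs{\ip{\psi}{w}}^2\ge1-\eta$, given a lower bound $\Delta$ on the spectral gap. Both TPM and RSM set their parameters from $\delta$ and an upper bound on $\norm{\psi}_1$. Table~\ref{tab:main} lists the runtimes.

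\begin{table}[htbp]
\centering
\setlength{\tabcolsep}{9pt}
\begin{tabular}{lccc}
\toprule
Task & Quantum \cite{LT} & TPM \cite{CWZ} & RSM (this work)\\
\midrule
Estimation & $\dfrac{M\alpha}{\sqrt\delta\,\eps}$ & $\norm{\psi}_1^2\,\dfrac{M\alpha^3}{\delta\eps^3}$ & $\norm{\psi}_1^2\,\dfrac{\sqrt M\,\alpha}{\delta\eps}$\\
\addlinespace[8pt]
Preparation & $\dfrac{M\alpha}{\sqrt\delta\,\Delta}\log\dfrac1\eta$ & $\norm{\psi}_1^2\,\dfrac{M\alpha^3}{\Delta^3\min(\delta,\eta)}$ & $\norm{\psi}_1^2\,\dfrac{\sqrt M\,\alpha}{\Delta\min(\delta,\eta)}$\\
\bottomrule
\end{tabular}
\vspace{8pt}
\caption{Leading terms of the runtimes, up to polylogarithmic factors. The first two columns are as tabulated in \cite{CWZ}. Classical costs count arithmetic operations. TPM has a further additive cost $MS$ and RSM has a further additive cost $M+S$. The RSM column is for the randomized version; the deterministic version has $M$ in place of $\sqrt M$.}
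\label{tab:main}
\end{table}

Three comments accompany the table.
\begin{enumerate}
\item RSM depends on $\alpha/\eps$ and $\alpha/\Delta$ as the quantum algorithm does. For estimation, the ratio of the two bounds is $\norm{\psi}_1^2/\sqrt{M\delta}$, so the classical bound is the smaller one when $\norm{\psi}_1^2\ll\sqrt{M\delta}$. This compares two particular algorithms; there are quantum algorithms with other tradeoffs between $M$ and $\alpha/\eps$ \cite{WBC}.
\item TPM and RSM use a term $P_j$ only by applying it to a basis state, and they work for any Hermitian terms that permute basis states up to phases. In this black-box model, both entries of the RSM column are optimal up to subpolynomial factors. This holds when the parameters are polynomially related and $\sqrt M$ is polynomially smaller than $\alpha/\eps$ or $\alpha/\Delta$, respectively (Theorem~\ref{thm:query}).
\item For explicit Pauli inputs, the exponents of $\alpha/\eps$ and $1/\delta$ in the estimation bound cannot be lowered unless the randomized strong exponential time hypothesis (SETH) fails (Theorem~\ref{thm:seth}).
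\end{enumerate}

Two other recent papers analyze TPM under different notions of sparsity. Haj\l asz, Musco, Weare, and Webber \cite[Theorem 1]{HMWW} assume a relative gap $\gamma$ and a $k$-sparse vector within squared distance $\gamma\eta/10$ of $\psi$, where $\eta<\delta$. They reach fidelity $1-\eta$ in time $\widetilde O(Mk/(\gamma^3\delta))$, which is again cubic in the inverse gap. For exactly sparse $\psi$ their bound is logarithmic in $1/\eta$, so it remains preferable in that case when $\eta$ is very small. Rajakumar et al.~\cite{Raj} extend the guarantees for TPM to ground states made of a sparse part and a tail, where the tail probability is small compared with the product of the squared overlap and the target accuracy. Such states can have exponentially large $\ell_1$-norm.

Our bounds cover these states too. In the estimation bound, $\norm{\psi}_1$ may be replaced by the $\ell_1$-norm of any vector within squared distance $\delta\eps/(64\alpha)$ of $\psi$. Moreover, for each fixed $p\in[1,2)$, RSM estimates the energy in time
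\begin{equation}
\widetilde O\biggl(S+M+\sqrt M\,\Bigl(\frac{\norm{\psi}_p^2\,\alpha}{\delta\eps}\Bigr)^{p/(2-p)}\biggr),
\end{equation}
and the exponent $p/(2-p)$ is optimal in the black-box model. We know of no earlier classical bound that is linear in $\alpha/\eps$ under the assumptions of \cite{CWZ}.

\subsection{Technical overview}

RSM works with the linear system $(H-s)x=v$, where the shift $s$ starts at $-\alpha$. Let $r=v-(H-s)x$ be the residual, and fix a threshold $\tau$. If some entry of $r$ has modulus at least $\tau$, we take a small step in that coordinate of $x$. Otherwise we raise $s$ continuously until such an entry appears.

The main observation is that $s$ cannot pass $E_0$. At $s=E_0$, the vector $(H-s)x$ is orthogonal to $\psi$ for every $x$, and therefore
\begin{equation}\label{eq:idea}
\sqrt\delta\le\abs{\ip{\psi}{v}}=\abs{\ip{\psi}{r}}\le\norm{\psi}_1\norm{r}_\infty .
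\end{equation}
If $\tau=\sqrt\delta/\norm{\psi}_1$, a large entry thus appears by the time the shift reaches $E_0$. On the other hand, each step increases the potential $\Phi=2\Real\ip{x}{v}-\ip{x}{(H-s)x}$ by $\Omega(\tau^2/\alpha)$, and raising $s$ cannot decrease it. After $T=O(\alpha/(\tau^2\eps))$ steps we have $\Phi\ge1/\eps$, which forces the energy of $x$ to be at most $s+\eps$. This locates $E_0$ in $[s,s+\eps]$.

Updating $Hx$ exactly costs $M$ operations per step. However, the argument needs $Hx$ only to entrywise error of order $\tau$. At this accuracy, a coordinate that has moved by $a$ steps can be processed with about $\min(M,a^2)\le a\sqrt M$ terms, by sampling. The difficulty is that later steps depend on earlier sampling errors, which could then accumulate. We avoid this by writing $x$ as a sum of $O(\log T)$ increments over dyadic time intervals. Each increment is multiplied by $H$ with fresh randomness after its interval has ended.

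The lower bounds use history states with very uneven weights. A computation on $N$ basis states that runs at squared amplitude about $\delta\eps$ contributes only about $N\delta\eps$ to $\norm{\psi}_1^2$. It can nevertheless connect the guiding state to a hidden basis state whose presence changes the energy by $\eps$. We choose a computation that takes nearly $N$ classical queries to simulate. We then spread each of its input bits over about $M$ terms, which multiplies the query cost by $M$ but $\alpha$ only by $\sqrt M$.

Several ingredients come from earlier work. The pairing of $\ell_1$ with $\ell_\infty$ in \eqref{eq:idea} is also what controls truncation in \cite{CWZ}. Updating a coordinate with a large residual is Southwell's relaxation \cite{Southwell}, as in the push method \cite{ACL}, and dimension-free $1/T$ rates for convex problems over $\ell_1$-balls are standard \cite{Jaggi}. Coordinate descent has been applied to eigenvalue problems both directly \cite{LLW} and through shifted linear systems \cite{WWGS}. Sampling terms by weight is familiar from \cite{HCU,Campbell}. The dyadic decomposition is the binary counter of \cite{DNPR}, and a similar square-root saving occurs in distributed counting \cite{HYZ}. History states with a heavy, penalized end are used in \cite{Raj}, and history states with nonunitary steps in \cite{UHB}. The query lower bound builds on Forrelation \cite{AA,BS}, the cheat sheet argument \cite{ABK}, and the use of a small parity gadget in composition \cite{Anshu}.

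\section{Algorithm and main results}

\subsection{Notation and setup}

We write $e_i$ for the computational basis vectors and $\ip{x}{y}=x^\dagger y$. Vector norms are taken in this basis, and matrix norms are operator norms. Throughout,
\begin{equation}\label{eq:H}
H=\sum_{j=1}^Mh_jP_j,\qquad h_j\in\mathbb R,\qquad \alpha\coloneqq\sum_{j=1}^M\abs{h_j}>0,
\end{equation}
where each $P_j$ is a Hermitian \emph{phased permutation matrix}. This means that there is a permutation $\pi_j$ such that $P_je_i$ equals $e_{\pi_j(i)}$ times a phase, for every $i$. Pauli strings and diagonal sign matrices are examples. The spectrum of $H$ lies in $[-\alpha,\alpha]$. A \emph{term query} takes $(j,i)$ and returns $P_je_i$.

Let $E_0$ be the least eigenvalue of $H$, let $\G$ be its eigenspace, and let $P_\G$ be the projection onto $\G$. For $p\in[1,2)$, define
\begin{equation}
\beta\coloneqq\frac{p}{2-p},\qquad \chi_p\coloneqq\max_{u\in\G:\ \norm{u}_2=1}\norm{u}_p^2 .
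\end{equation}
The case treated in \cite{CWZ} is $p=\beta=1$.

As in \cite{CWZ}, term queries, comparisons of basis labels, and arithmetic on amplitudes (including square roots) have unit cost. A randomized algorithm may also draw a uniform number from $[0,1]$ at unit cost.

\subsection{Algorithm}

Algorithm~\ref{alg:rsm} keeps a vector $x_t$, a shift $s_t$, and an approximation $y_t$ of $Hx_t$. It aborts if the shift in line~\ref{line:shift} does not exist or if it is asked to normalize the zero vector. We call a run \emph{accurate} if every $y_t$ that it computes satisfies
\begin{equation}\label{eq:accurate}
\norm{y_t-Hx_t}_\infty\le\tau/4 .
\end{equation}
The choice $y_t=Hx_t$ always gives an accurate run. A cheaper choice is described in Section~\ref{sec:cost}.

\begin{algorithm}[htbp]
\caption{Rising shift method (RSM)}\label{alg:rsm}
\begin{algorithmic}[1]
\Input $H$ as in \eqref{eq:H}; a unit vector $v$; an accuracy $\eps\in(0,\alpha]$; a positive integer $T$.
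\Output A real number $\mu$ and a unit vector $w$ with at most $T$ nonzero entries.
\State $\tau\gets\sqrt{8\alpha/(\eps T)}$, \ $q\gets\tau/(4\alpha)$, \ $x_0\gets0$, \ $y_0\gets0$, \ $s_0\gets-\alpha$
\For{$t=1,\dots,T$}
\State $s_t\gets$ the least $s\ge s_{t-1}$ with $\norm{v-y_{t-1}+sx_{t-1}}_\infty\ge3\tau/4$\label{line:shift}
\State choose $i$ such that $g\coloneqq(v-y_{t-1}+s_tx_{t-1})_i$ has $\abs{g}\ge3\tau/4$\label{line:index}
\State $x_t\gets x_{t-1}+q\,(g/\abs{g})\,e_i$
\If{$t=T$ or $\norm{x_t}_2\ge2/\eps$}
\State \Return $(\mu,w)=(s_t,\ x_t/\norm{x_t}_2)$
\EndIf
\State $y_t\gets$ an approximation of $Hx_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

The first two theorems say how many steps suffice, and the third says what they cost. The estimation theorem needs neither a spectral gap nor a unique ground state.

\begin{theorem}[Ground state energy estimation]\label{thm:est}
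Let $0<\eps\le\alpha$, and let $\psi\in\G$ be a unit vector with $\abs{\ip{\psi}{v}}^2\ge\delta>0$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $T\ge\dfrac12\Bigl(\dfrac{16\norm{\psi}_p^2\,\alpha}{\delta\eps}\Bigr)^{\beta}$ for some $p\in[1,2)$;
\item[(b)] $T\ge\dfrac{32\norm{\phi}_1^2\,\alpha}{\delta\eps}$ for some vector $\phi$ with $\norm{\psi-\phi}_2^2\le\dfrac{\delta\eps}{64\alpha}$.
\end{enumerate}
Then every accurate run of Algorithm~\ref{alg:rsm} returns a pair $(\mu,w)$ with
\begin{equation}
\mu\le E_0\le\ip{w}{Hw}\le\mu+\eps .
\end{equation}
In particular, any integer $T\ge8\norm{\psi}_1^2\alpha/(\delta\eps)$ suffices.
\end{theorem}

\begin{theorem}[Ground state preparation]\label{thm:prep}
Suppose that $\norm{P_\G v}_2^2\ge\delta>0$ and that $H$ has no eigenvalue in $(E_0,E_0+\Delta)$, where $0<\Delta\le2\alpha$. Let $0<\eta<1$, let $p\in[1,2)$, and let
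\begin{equation}\label{eq:Tprep}
T\ge\frac12\Bigl(\frac{64\,\chi_p\,\alpha}{\Delta\min(\delta,\eta)}\Bigr)^{\beta}.
\end{equation}
Run Algorithm~\ref{alg:rsm} on $v$ with accuracy $\Delta/2$, and run it again on the resulting vector with accuracy $\eta\Delta/2$. If both runs are accurate, the final vector $w$ satisfies $\norm{P_\G w}_2^2\ge1-\eta$.
\end{theorem}

\begin{theorem}[Cost]\label{thm:cost}
Suppose that $v$ has $S$ nonzero entries. An accurate run of Algorithm~\ref{alg:rsm} can be carried out deterministically in $\widetilde O(S+MT)$ operations. For $0<\vartheta<1$, there is also a randomized implementation that is accurate with probability at least $1-\vartheta$ and uses
\begin{equation}
\widetilde O\bigl(S+M+\sqrt M\,T\bigr)
\end{equation}
operations, of which $\widetilde O(\sqrt M\,T)$ are term queries. The hidden factors are polynomial in $\log(SMT/\vartheta)$.
\end{theorem}

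Taking $p=1$ gives the last column of Table~\ref{tab:main}. We now state the lower bounds. In the \emph{black-box model}, an algorithm knows $v$, the coefficients $h_j$, and the promised parameters. It can access the matrices $P_j$ only through term queries.

\begin{theorem}[Black-box lower bound]\label{thm:query}
Fix $p\in[1,2)$, $\zeta>0$, and positive constants $a_1,a_2,a_3,a_4$ with $a_4>a_1/2$. For a sufficiently large number $\nu$, put
\[
M=\nu^{a_1},\qquad\chi=\nu^{a_2},\qquad\lambda=\nu^{-a_3},\qquad\kappa=\nu^{a_4}.
\]
Consider Hamiltonians \eqref{eq:H} on $O(\log^2\nu)$ qubits with at most $M$ terms, a unique ground state $\psi$ with $\norm{\psi}_p^2\le\chi$, and spectral gap at least $\Delta=\alpha/\kappa$. Let the guiding state satisfy $S\le2$ and $\abs{\ip{\psi}{v}}^2\ge\delta$. In the black-box model, a randomized algorithm with success probability at least $2/3$ needs at least
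\begin{equation}\label{eq:LB}
\nu^{-\zeta}\,M\Bigl(\frac{\chi\kappa}{\lambda\sqrt M}\Bigr)^{\beta}
\end{equation}
term queries in the worst case for each of the following tasks:
\begin{enumerate}
\item[(i)] estimation with $\delta=\lambda$ and $\eps=\alpha/\kappa$;
\item[(ii)] preparation with $\delta=\lambda$ and $\eta=1/10$;
\item[(iii)] preparation with $\delta=1/2$ and $\eta=\lambda$.
\end{enumerate}
\end{theorem}

For $p=1$, the bound \eqref{eq:LB} is $\nu^{-\zeta}\sqrt M\chi\kappa/\lambda$, which matches Table~\ref{tab:main}. For $p>1$, taking $a_1$ small shows that the exponent $\beta$ cannot be lowered.

A Pauli string can be identified with $n+1$ term queries, so explicit inputs call for a different kind of lower bound. Randomized SETH asserts that for every $\zeta>0$ there is a $k$ such that $k$-SAT on $m$ variables has no bounded-error algorithm running in time $2^{(1-\zeta)m}\poly(m)$. Here and in the next theorem, time is counted in bit operations.

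\begin{theorem}[Lower bound for Pauli inputs]\label{thm:seth}
Assume randomized SETH, and let $0<\zeta<1$. No bounded-error classical algorithm solves the estimation task for explicit Pauli decompositions in time
\[
\poly(n,M,1/\delta)\cdot(\alpha/\eps)^{1-\zeta}\qquad\text{or}\qquad\poly(n,M,\alpha/\eps)\cdot(1/\delta)^{1-\zeta}.
\]
This holds even if $S=2$ and the ground state is unique and has at most $n$ nonzero amplitudes, so that $\norm{\psi}_1^2\le n$.
\end{theorem}

We prove Theorem~\ref{thm:cost} next, Theorems~\ref{thm:est} and~\ref{thm:prep} in Sections~\ref{sec:est} and~\ref{sec:prep}, and the lower bounds in Section~\ref{sec:lower}.

\subsection{Sparse arithmetic cost}\label{sec:cost}

The randomized implementation rests on the following way of applying $H$ to one fixed vector.

\begin{lemma}[Sampled product]\label{lem:sample}
Let $u$ have at most $k$ nonzero entries, and let $\xi>0$ and $\Lambda\ge1$. One can generate a random list of at most
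\begin{equation}
k+\bigl(\Lambda+\sqrt{M\Lambda}\bigr)\frac{\alpha\norm{u}_1}{\xi}
\end{equation}
multiples of basis vectors whose sum $z$ satisfies $\Pr[\norm{z-Hu}_\infty>\xi]\le4Mk\,e^{-\Lambda/11}$. Given the prefix sums of the numbers $\abs{h_j}$, each item costs one term query and $O(\log(2M))$ operations.
\end{lemma}

\begin{proof}
For $i\in\supp(u)$, put $a_i\coloneqq\alpha\abs{u_i}/\xi$ and $m_i\coloneqq\lceil\Lambda\max(a_i,a_i^2)\rceil$. If $m_i\ge M$, list all $M$ vectors $u_ih_jP_je_i$. Otherwise draw $m_i$ independent indices $j$ with probabilities $\abs{h_j}/\alpha$, using binary search, and for each of them list
\[
\frac{\alpha u_i}{m_i}\sgn(h_j)P_je_i .
\]
Then $z$ has mean $Hu$. The length bound follows by summing
\[
\min(M,m_i)\le1+\Lambda a_i+\min(M,\Lambda a_i^2)\le1+\bigl(\Lambda+\sqrt{M\Lambda}\bigr)a_i .
\]

Fix a coordinate $l$. A sample for $i$ lands on $l$ with probability $p_{il}\coloneqq\sum_{j:\pi_j(i)=l}\abs{h_j}/\alpha$. Because each $\pi_j$ is a permutation, $\sum_ip_{il}\le1$. The nonzero entry of such a sample has modulus $\xi a_i/m_i\le\xi/\Lambda$. The second moments of the random contributions to $z_l$ therefore sum to at most
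\[
\sum_im_i\,p_{il}\,\frac{\xi^2a_i^2}{m_i^2}\le\frac{\xi^2}{\Lambda}.
\]
After centering, each contribution has modulus at most $2\xi/\Lambda$. By Bernstein's inequality, the real part of $(z-Hu)_l$ exceeds $\xi/2$ in absolute value with probability at most
\[
2\exp\Bigl(-\frac{\xi^2/8}{\xi^2/\Lambda+\xi^2/(3\Lambda)}\Bigr)=2e^{-3\Lambda/32}\le2e^{-\Lambda/11}.
\]
The same holds for the imaginary part. At most $Mk$ coordinates can receive a contribution, so a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
\emph{Finding the shift.} Store $v_i$ and the current values of $x_i$ and $y_i$ in a balanced search tree, for all labels $i$ at which one of them has ever been nonzero. Keep these labels in a priority queue. The key of $i$ is the least $s$, no smaller than the current shift, with $\abs{v_i-y_i+sx_i}\ge3\tau/4$, or $+\infty$ if there is none. A key is found by solving a quadratic inequality. Labels that are not stored would have key $+\infty$.

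Lines~\ref{line:shift} and~\ref{line:index} amount to reading the least key and its label. Raising the shift to the least key changes no key. Hence a key must be recomputed only when $x_i$ or $y_i$ changes. We also update $\norm{x}_2^2$ at each step. Apart from $\widetilde O(S+M)$ operations at the start, the cost is thus logarithmic per change to an entry of $x$ or $y$. With $y_t=Hx_t$ there are at most $M+1$ changes per step, which gives the deterministic bound.

\emph{The randomized choice of $y_t$.} Let $\low(t)$ be the largest power of two dividing $t$, and set
\[
J\coloneqq\lfloor\log_2T\rfloor+1,\qquad\xi\coloneqq\frac{\tau}{4J},\qquad\Lambda\coloneqq11\ln\frac{4MT^2}{\vartheta}.
\]
Once $x_t$ is known, form $u_t\coloneqq x_t-x_{t-\low(t)}$ from the last $\low(t)$ steps. Apply Lemma~\ref{lem:sample} to $u_t$ with fresh randomness, call the result $z_t$, and define
\[
y_t\coloneqq y_{t-\low(t)}+z_t .
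\]
Conditioned on all earlier random choices, $u_t$ is fixed and has at most $T$ nonzero entries. So $\norm{z_t-Hu_t}_\infty>\xi$ has conditional probability at most $\vartheta/T$. With probability at least $1-\vartheta$, this event occurs for no $t$.

Subtracting $\low(t)$ from $t$ clears its last nonzero binary digit. Unrolling the recursion therefore gives
\[
y_t-Hx_t=\sum_{t'\in D(t)}(z_{t'}-Hu_{t'}),\qquad D(t)\coloneqq\{t'\ge1:\ t'\le t<t'+\low(t')\},
\]
where $\abs{D(t)}\le J$. Hence \eqref{eq:accurate} holds for all $t$ with probability at least $1-\vartheta$.

\emph{Counting operations.} We store a single vector $y=\sum_{t'\in D(t)}z_{t'}$. The list for $z_{t'}$ is added to it at time $t'$ and subtracted at time $t'+\low(t')$, so each item causes at most two changes. The vector $u_t$ has at most $\low(t)$ nonzero entries, and $\alpha\norm{u_t}_1/\xi\le\alpha q\low(t)/\xi=J\low(t)$. Each of the $J$ possible values of $\low(t)$ contributes at most $T$ to $\sum_{t\le T}\low(t)$. The lists therefore have total length $O\bigl(J^2(\Lambda+\sqrt{M\Lambda})\,T\bigr)=\widetilde O(\sqrt M\,T)$.
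\end{proof}

\section{Ground state energy estimation}\label{sec:est}

The proof of Theorem~\ref{thm:est} follows two quantities through the run.

\begin{definition}[Progress measures]
For a vector $x$ and a real number $s$, the residual and the potential are
\begin{equation}
r(x,s)\coloneqq v-(H-s)x,\qquad\Phi(x,s)\coloneqq2\Real\ip{x}{v}-\ip{x}{(H-s)x}.
\end{equation}
\end{definition}

The potential is nondecreasing in $s$. Since $v$ is a unit vector, we also have
\begin{equation}\label{eq:basic}
\ip{x}{(H-s)x}\le2\norm{x}_2-\Phi(x,s).
\end{equation}
In this section $\tau$ and $q$ have the values assigned in Algorithm~\ref{alg:rsm}.

\subsection{Auxiliary estimates}

The first lemma keeps the shift from passing $E_0$. It is the only place where the overlap and sparsity assumptions enter.

\begin{lemma}[Barrier]\label{lem:barrier}
Assume the hypotheses of Theorem~\ref{thm:est}. If $\norm{x}_2\le2/\eps$ and $\Phi(x,E_0)\ge0$, then $\norm{r(x,E_0)}_\infty\ge\tau$.
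\end{lemma}

\begin{proof}
Write $r\coloneqq r(x,E_0)$. Since $0\preceq H-E_0\preceq2\alpha I$, inequality \eqref{eq:basic} gives
\[
\norm{(H-E_0)x}_2^2\le2\alpha\ip{x}{(H-E_0)x}\le8\alpha/\eps .
\]
Using $\eps\le\alpha$ and $(H-E_0)\psi=0$, we obtain
\begin{equation}\label{eq:r}
\norm{r}_2\le1+\sqrt{8\alpha/\eps}\le4\sqrt{\alpha/\eps},\qquad\abs{\ip{\psi}{r}}=\abs{\ip{\psi}{v}}\ge\sqrt\delta .
\end{equation}

In case (a), let $p'\in(2,\infty]$ be the exponent conjugate to $p$, so that $1-2/p'=1/\beta$. H\"older's inequality and the bound $\norm{r}_{p'}\le\norm{r}_2^{2/p'}\norm{r}_\infty^{1-2/p'}$ give
\[
\delta\le\norm{\psi}_p^2\norm{r}_{p'}^2\le\norm{\psi}_p^2\Bigl(\frac{16\alpha}{\eps}\Bigr)^{1-1/\beta}\norm{r}_\infty^{2/\beta}.
\]
Raising this to the power $\beta$ and rearranging yields
\[
\norm{r}_\infty^2\ge\frac{16\alpha}{\eps}\Bigl(\frac{\delta\eps}{16\norm{\psi}_p^2\,\alpha}\Bigr)^\beta\ge\frac{8\alpha}{\eps T}=\tau^2 .
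\]

In case (b), \eqref{eq:r} gives
\[
\sqrt\delta\le\norm{\phi}_1\norm{r}_\infty+\norm{\psi-\phi}_2\norm{r}_2\le\norm{\phi}_1\norm{r}_\infty+\sqrt\delta/2 .
\]
Hence $\norm{r}_\infty^2\ge\delta/(4\norm{\phi}_1^2)\ge8\alpha/(\eps T)=\tau^2$.
\end{proof}

The second lemma measures the gain from one step.

\begin{lemma}[Relaxation]\label{lem:step}
Let $s\ge-\alpha$. Suppose that $g\in\C$ satisfies $\abs{g}\ge3\tau/4$ and $\abs{g-r(x,s)_i}\le\tau/4$. Then $u\coloneqq q(g/\abs{g})e_i$ satisfies
\[
\Phi(x+u,s)\ge\Phi(x,s)+\frac1{\eps T}.
\]
\end{lemma}

\begin{proof}
We have $\Real\ip{u}{r(x,s)}\ge q(\abs{g}-\tau/4)\ge q\tau/2$ and $H_{ii}-s\le2\alpha$. Expanding the potential gives
\[
\Phi(x+u,s)-\Phi(x,s)=2\Real\ip{u}{r(x,s)}-q^2(H_{ii}-s)\ge q\tau-2\alpha q^2=\frac{\tau^2}{8\alpha}=\frac1{\eps T}.\qedhere
\]
\end{proof}

The third lemma shows that either stopping condition yields a vector of low energy.

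\begin{lemma}[Stopping]\label{lem:stop}
Suppose that $\Phi(x,s)\ge1/\eps$, or that $\Phi(x,s)\ge0$ and $\norm{x}_2\ge2/\eps$. Then $x\ne0$ and $\ip{x}{Hx}\le(s+\eps)\norm{x}_2^2$.
\end{lemma}

\begin{proof}
Both conditions exclude $x=0$. Put $a\coloneqq\norm{x}_2$. In the first case, the right side of \eqref{eq:basic} is at most $2a-1/\eps\le\eps a^2$. In the second case it is at most $2a\le\eps a^2$.
\end{proof}

\subsection{RSM correctness proof for ground state energy estimation}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
We show by induction that each iteration reached by an accurate run finds a shift, and that
\begin{equation}\label{eq:invariant}
s_t\le E_0,\qquad\Phi(x_t,s_t)\ge\frac{t}{\eps T}.
\end{equation}
Both inequalities hold for $t=0$.

Suppose that they hold for $t-1$ and that iteration $t$ is reached. The algorithm has not stopped, so $\norm{x_{t-1}}_2<2/\eps$. Also $\Phi(x_{t-1},E_0)\ge\Phi(x_{t-1},s_{t-1})\ge0$. Lemma~\ref{lem:barrier} and \eqref{eq:accurate} give
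\[
\norm{v-y_{t-1}+E_0x_{t-1}}_\infty\ge\norm{r(x_{t-1},E_0)}_\infty-\tau/4\ge3\tau/4 .
\]
The set of admissible shifts in line~\ref{line:shift} is therefore a closed subset of $[s_{t-1},\infty)$ that contains $E_0$. So $s_t$ exists and $s_t\le E_0$. By \eqref{eq:accurate}, the number $g$ in line~\ref{line:index} is within $\tau/4$ of $r(x_{t-1},s_t)_i$. Lemma~\ref{lem:step} then gives
\[
\Phi(x_t,s_t)\ge\Phi(x_{t-1},s_t)+\frac1{\eps T}\ge\Phi(x_{t-1},s_{t-1})+\frac1{\eps T},
\]
which completes the induction.

When the algorithm stops, either $t=T$ and $\Phi(x_t,s_t)\ge1/\eps$, or $\norm{x_t}_2\ge2/\eps$ and $\Phi(x_t,s_t)\ge0$. By Lemma~\ref{lem:stop}, $w$ is well defined and $\ip{w}{Hw}\le\mu+\eps$. Finally, $\mu\le E_0$ by \eqref{eq:invariant}, and $E_0\le\ip{w}{Hw}$ by the variational principle.
\end{proof}

\section{Ground state preparation}\label{sec:prep}

For $p=1$, a single run with accuracy of order $\eta\Delta$ would have cost proportional to $1/(\delta\eta)$. Using a first run to raise the overlap to a constant replaces the product $\delta\eta$ by $\min(\delta,\eta)$.

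\begin{proof}[Proof of Theorem~\ref{thm:prep}]
The gap assumption gives $H-E_0\succeq\Delta(I-P_\G)$. Thus every unit vector $u$ satisfies
\begin{equation}\label{eq:gap}
\norm{P_\G u}_2^2\ge1-\frac{\ip{u}{Hu}-E_0}{\Delta}.
\end{equation}
For the first run, take $\psi=P_\G v/\norm{P_\G v}_2$. This ground state has $\norm{\psi}_p^2\le\chi_p$ and squared overlap at least $\delta$ with $v$. By \eqref{eq:Tprep}, Theorem~\ref{thm:est}(a) applies with accuracy $\Delta/2\le\alpha$. The output $w'$ has energy at most $E_0+\Delta/2$, so $\norm{P_\G w'}_2^2\ge1/2$ by \eqref{eq:gap}.

For the second run, take $\psi=P_\G w'/\norm{P_\G w'}_2$. With overlap $1/2$ and accuracy $\eta\Delta/2$, condition (a) holds whenever $T\ge\frac12(64\chi_p\alpha/(\eta\Delta))^\beta$, and this follows from \eqref{eq:Tprep}. The output has energy at most $E_0+\eta\Delta/2$, and \eqref{eq:gap} gives the claim.
\end{proof}

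The vector $w'$ has at most $T$ nonzero entries, so the bounds of Theorem~\ref{thm:cost} also hold for the two runs together.

\section{Comparing RSM to arbitrary classical algorithms}\label{sec:lower}

\subsection{An auxiliary estimate}

Both lower bounds use a version of the Feynman--Kitaev construction \cite{KSV} in which the steps need not be unitary. We identify a tuple of vectors $f=(f_0,\dots,f_L)$ with $\sum_t\ket{t}\otimes f_t$, and call the two factors the clock and the data.

\begin{lemma}[Weighted histories]\label{lem:history}
Let $V\succeq0$ have all its nonzero eigenvalues at least $1$, and let $B_1,\dots,B_L$ be matrices of the same size as $V$. Put $b_t\coloneqq\max(1,\norm{B_t})$ and $\Gamma\coloneqq b_1\cdots b_L$. Define the Hermitian matrix $K$ by
\begin{equation}\label{eq:K}
\ip{f}{Kf}=\ip{f_0}{Vf_0}+\sum_{t=1}^Lb_t^{-2}\norm{f_t-B_tf_{t-1}}_2^2 .
\end{equation}
Then $\ker K$ consists of the vectors $(f_0,B_1f_0,\dots,B_L\cdots B_1f_0)$ with $f_0\in\ker V$. Every nonzero eigenvalue of $K$ is at least $\gamma\coloneqq(L+1)^{-2}\Gamma^{-2}$.
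\end{lemma}

\begin{proof}
The kernel can be read off from \eqref{eq:K}. Suppose now that $f_0\perp\ker V$. Put $d_0\coloneqq\norm{f_0}_2$ and $d_t\coloneqq\norm{f_t-B_tf_{t-1}}_2/b_t$, so that $\sum_td_t^2\le\ip{f}{Kf}$. From $\norm{f_t}_2\le b_t(\norm{f_{t-1}}_2+d_t)$ we get $\norm{f_t}_2\le\Gamma(d_0+\dots+d_L)$ for every $t$. By the Cauchy--Schwarz inequality,
\[
\norm{f}_2^2\le(L+1)^2\Gamma^2\ip{f}{Kf}.
\]
This holds on a subspace of codimension $\dim\ker V=\dim\ker K$, so the Courant--Fischer theorem gives the eigenvalue bound.
\end{proof}

\subsection{Explicit Pauli inputs}

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
Calabro, Impagliazzo, Kabanets, and Paturi \cite{CIKP} proved that the optimal randomized exponents of $k$-SAT and Unique $k$-SAT have the same limit as $k\to\infty$. It therefore suffices to decide, for each fixed $k$ and in time $2^{(1-\zeta)m}\poly(m)$, whether a $k$-CNF formula on $m$ variables with at most one solution is satisfiable.

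Let $V$ be the diagonal matrix on $m$ qubits that counts violated clauses. Fix $\theta\in\{1,(1+\mathrm i)/2\}$, put $L=m$, and let $B_t$ act on qubit $t$ as $\theta\ket{0}(\bra{0}+\bra{1})$. Then $b_t^2=2\abs{\theta}^2$, and Lemma~\ref{lem:history} gives a matrix $K$ with
\[
\gamma=(m+1)^{-2}(2\abs{\theta}^2)^{-m}.
\]
Store the clock in $\lceil\log_2(m+2)\rceil$ qubits. Let $H$ equal $K$ on the clock values $0,\dots,m$. On the remaining clock values, let $H$ be diagonal. Its entry at $\ket{t}\ket{y}$ is $\gamma/2$, plus the Hamming weight of $y$, plus $1$ if $t\ne m+1$. Thus $\ket{\star}\coloneqq\ket{m+1}\ket{0^m}$ has energy $\gamma/2$, and the other basis states in this part have energy at least $1$.

The matrix $H$ is a sum of $\poly(m)$ operators of norm $O(1)$, each acting on $O(\log m)$ qubits. Its Pauli decomposition has rational coefficients, is computable in polynomial time, and has $M,\alpha\le\poly(m)$. Take
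\[
v=\frac{1+\mathrm i}{2}\bigl(\ket{\star}+\ket{m}\ket{0^m}\bigr),\qquad\delta=\frac{\abs{\theta}^{2m}}{2(m+1)},\qquad\eps=\frac\gamma5 .
\]

If the formula is unsatisfiable, then $K\succeq\gamma I$. The unique ground state is then $\ket{\star}$, with energy $\gamma/2$ and squared overlap $1/2$. If the formula has the solution $z$, then $E_0=0$ and the unique ground state is proportional to
\[
\sum_{t=0}^m\theta^t\ket{t}\ket{0^tz_{t+1}\cdots z_m}.
\]
This state has $m+1\le n$ nonzero amplitudes and squared overlap at least $\delta$ with $v$. So the promise holds in both cases, and an estimate of $E_0$ to error $\eps$ tells them apart.

For $\theta=1$ we have $1/\delta=O(m)$ and $\alpha/\eps\le2^m\poly(m)$. For $\theta=(1+\mathrm i)/2$ we have $1/\delta=O(m2^m)$ and $\alpha/\eps\le\poly(m)$. Either runtime in the theorem would therefore decide the formula in time $2^{(1-\zeta)m}\poly(m)$.
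\end{proof}

\subsection{Black-box terms}

Fix $k\ge2$. Let $N$ be a power of two, and let $\mathsf H$ be the normalized $N\times N$ Hadamard transform. An input $X\in\{\pm1\}^{kN}$ specifies $k$ diagonal sign matrices $Z_1,\dots,Z_k$. Define
\[
\forr(X)\coloneqq\bra{0}\mathsf HZ_1\mathsf HZ_2\cdots\mathsf HZ_k\mathsf H\ket{0}.
\]
The partial function $F$ equals $1$ if $\forr(X)\ge2^{-5k}$ and $0$ if $\abs{\forr(X)}\le2^{-5k-1}$. Implicit constants below may depend on $k$.

\begin{theorem}[{\cite[Corollary 1.4]{BS}, for fixed $k$}]\label{thm:BS}
A randomized decision tree that computes $F$ with error at most $1/3$ makes $\Omega\bigl((N/\log N)^{1-1/k}\bigr)$ queries.
\end{theorem}

We need two further lemmas, both proved in Appendix~\ref{app}. The first computes $F$ in a space of dimension not much larger than $N$. A \emph{fixed gate} does not depend on $X$, and is either a diagonal sign matrix or a unitary on $O(\log\log N)$ qubits. A \emph{query gate} is a diagonal matrix in which each diagonal entry is either $1$ or a designated entry of $X$.

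\begin{lemma}[Small circuit]\label{lem:circuit}
There is a circuit $U_X$ of $\polylog(N)$ fixed gates and query gates, acting on an answer qubit and a workspace of total dimension $d=N\,\polylog(N)$, such that
\[
\norm[\big]{U_X\ket{y}\ket{0}-\ket{y\oplus F(X)}\ket{0}}_2\le1/N
\]
for all $X$ in the domain of $F$ and all $y\in\{0,1\}$.
\end{lemma}

The second lemma concerns an encoded version of several copies of $F$. Let $m\le N^{O(1)}$ be a positive perfect square divisible by $64$, and set
\begin{equation}\label{eq:cl}
c\coloneqq\lceil\log_2(20mN)\rceil,\qquad\ell\coloneqq\lceil\log_2(20ckN)\rceil .
\end{equation}
A \emph{share} is a string in $\{\pm1\}^m$ with sum $\pm\sqrt m$, and its \emph{value} is the sign of that sum. A sign $\sigma$ is encoded by any $\ell$ shares whose values multiply to $\sigma$. An \emph{encoded instance} consists of encodings of all entries of $c$ inputs $X_1,\dots,X_c$ in the domain of $F$. Its \emph{address} is $z\coloneqq(F(X_1),\dots,F(X_c))\in\{0,1\}^c$.

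\begin{lemma}[Hidden address]\label{lem:address}
Suppose that a randomized algorithm, on every encoded instance, outputs a list of at most $mN$ strings that contains the address with probability at least $1/3$. Then it reads $\Omega(mN^{1-1/k}/\log^3N)$ bits of the instance in the worst case.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
\emph{Parameters.} Fix $0<\rho<\min\{a_1,a_2,\zeta/(3+3\beta)\}$, and choose
\[
\Gamma\coloneqq\Bigl(\frac{\kappa}{\sqrt M}\Bigr)^{1/2},\qquad\omega\coloneqq10\sqrt\lambda,\qquad m=\Theta(\nu^{-\rho}M),\qquad N=\Theta\Bigl(\bigl(\nu^{-\rho}\chi\Gamma^2/\lambda\bigr)^\beta\Bigr),
\]
with $m$ and $N$ of the forms required above. Each of $\Gamma$, $1/\omega$, $m$, and $N$ grows as a positive power of $\nu$. Fix $k$ so large that $N^{1/k}=O(\nu^{\zeta/3})$. Then $mN^{1-1/k}/\log^3N$ exceeds \eqref{eq:LB} by a factor that tends to infinity. Below, $\polylog$ means $(\log\nu)^{O(1)}$, and $\nu$ is large.

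\emph{The circuit.} Given an encoded instance with address $z$, run $U_{X_1},\dots,U_{X_c}$ one after another on $c$ disjoint registers. Replace each query gate by the product of $\ell$ diagonal gates, one for each share, whose entries are $1$ or the value of that share. Each new gate can be written as
\begin{equation}\label{eq:spread}
\frac1{\sqrt m}\sum_{j=1}^mG_j,
\end{equation}
where the diagonal sign matrix $G_j$ holds the $j$th bits of the shares. For the constant entries we use a fixed share of value $1$. Call the resulting gates $U_1,\dots,U_L$, so that $L=\polylog$.

For $a\in\{0,1\}^c$, let $\ket{a}$ be the basis state with $a$ on the answer qubits and zeros elsewhere, and put $\phi_t\coloneqq U_t\cdots U_1\ket{a}$. This is a tensor product over the $c$ registers. An untouched register holds a basis state. A finished register has $\ell_p$-norm at most $1+\sqrt d/N$, by Lemma~\ref{lem:circuit}. At most one register is in progress, and its $\ell_p$-norm is at most $d^{1/p-1/2}=d^{1/(2\beta)}$. Since $\ell_p$-norms multiply under tensor products,
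\begin{equation}\label{eq:phi}
\norm{\phi_t}_p\le2d^{1/(2\beta)},\qquad\norm{\phi_L}_p\le2,\qquad\norm[\big]{\phi_L-\ket{a\oplus z}}_2\le c/N .
\end{equation}

\emph{The Hamiltonians.} Choose the weights $w_0=1$, $w_1=\dots=w_{L-1}=\omega/\Gamma$, and $w_L=\omega$, and put $B_t\coloneqq(w_t/w_{t-1})U_t$. In Lemma~\ref{lem:history} we then have $b_t=1$ for $t<L$ and $b_L=\Gamma$, so
\[
\gamma=\frac{\sqrt M}{\kappa(L+1)^2}.
\]
Use a clock of $\lceil\log_2(L+2)\rceil$ qubits. Let $H_a$ equal the matrix $K$ with $V=I-\ket{a}\bra{a}$ on the clock values $0,\dots,L$. On the other clock values, let it be diagonal, with entry $\gamma/2$ at one fixed basis state $\ket{\star}$ and entry $1$ elsewhere. Define $H_\varnothing$ in the same way with $V=I$.

We next put these matrices in the form \eqref{eq:H}. Expanding \eqref{eq:K} gives $O(L)$ operators with coefficients of modulus at most $1$. They have the forms
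\[
\ket{0}\bra{0}\otimes V,\qquad\ket{t}\bra{t}\otimes I,\qquad\ket{t}\bra{t-1}\otimes U_t+\ket{t-1}\bra{t}\otimes U_t^\dagger .
\]
Expand each clock operator and each small fixed gate into $\polylog$ Pauli strings, and use \eqref{eq:spread} for the share gates. Write $V=\frac12I+\frac12G$, where $G=I-2\ket{a}\bra{a}$ for $H_a$ and $G=I$ for $H_\varnothing$. The part on the unused clock values is a combination of three fixed diagonal sign matrices with bounded coefficients. After each summand is paired with its adjoint, every term is a real multiple of a Hermitian phased permutation matrix. We do not merge terms further.

There are at most $m\cdot\polylog\le M$ terms, on $O(\log^2\nu)$ qubits. Their coefficients depend neither on the instance nor on the choice of $V$. Moreover $\alpha\le\sqrt m\cdot\polylog$, which gives
\begin{equation}\label{eq:small}
\alpha/\kappa\le\gamma/5 .
\end{equation}
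A term query to $H_\varnothing$ or to $H_{0^c}$ can be answered by reading at most one bit of the instance. A term query has the same answer for $H_z$ and $H_\varnothing$ unless the data part of its label is $\ket{z}$.

\emph{The ground states.} By Lemma~\ref{lem:history}, all these Hamiltonians have a unique ground state and gap at least $\gamma/2\ge\alpha/\kappa$. The ground state of $H_\varnothing$ is $\ket{\star}$, with energy $\gamma/2$. The ground state of $H_a$ has energy $0$ and is proportional to $f=\sum_tw_t\ket{t}\otimes\phi_t$. We have $1\le\norm{f}_2=1+o(1)$, and \eqref{eq:phi} gives
\[
\norm{f}_p\le1+2\omega+\frac{2L\omega}{\Gamma}d^{1/(2\beta)}\le2+\sqrt{\nu^{-\rho}\chi}\cdot\polylog\le\sqrt\chi .
\]
So every ground state satisfies the sparsity promise.

\emph{The reductions.} Suppose that an algorithm performs one of the three tasks with $Q$ term queries. We may assume $Q+1\le mN$, since otherwise \eqref{eq:LB} already holds. In each case we construct an algorithm as in Lemma~\ref{lem:address} that reads at most $Q$ bits.

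For (i), take $v=(\ket{\star}+\ket{L}\ket{0^c})/\sqrt2$. Its squared overlap with the ground state is $1/2$ for $H_\varnothing$. For $H_z$ it is $(1-o(1))\omega^2/2\ge\lambda$, by \eqref{eq:phi}. By \eqref{eq:small}, no estimate is correct for both Hamiltonians. With the same random choices, the two runs therefore differ with probability at least $1/3$. They can differ only if the run on $H_\varnothing$ queries a label with data part $\ket{z}$. We simulate the run on $H_\varnothing$ and list every $a$ such that $\ket{a}$ is the data part of a queried label.

For (ii), use the same $v$. The ground state of $H_z$ is within $o(1)$ of $\ket{0}\ket{z}$, so any correct output for $H_z$ has its largest entry there. We simulate the run on $H_\varnothing$ and form the list as before, treating the label of the largest output entry as one more query. Either $\ket{z}$ is queried, or the run coincides with the run on $H_z$. So the list contains $z$ with probability at least $2/3$.

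For (iii), use $H_{0^c}$ and $v=\ket{0}\ket{0^c}$, whose squared overlap with the ground state is $1-o(1)$. At clock value $L$, the ground state has an entry of modulus $(10-o(1))\sqrt\lambda$ at $\ket{z}$, and all other entries there are $o(\sqrt\lambda)$. A unit vector of fidelity at least $1-\lambda$ is within distance $\sqrt{2\lambda}$ of the ground state, up to a global phase. Its largest entry at clock value $L$ therefore reveals $z$.

In all three cases Lemma~\ref{lem:address} gives $Q=\Omega(mN^{1-1/k}/\log^3N)$, which exceeds \eqref{eq:LB}.
\end{proof}

\section{Discussion}

We have shown that a bounded $\ell_1$-norm lets a classical algorithm match the linear dependence of quantum algorithms on the inverse error and the inverse gap. Chandra, Wang, and Zhang \cite{CWZ} suggested Chebyshev polynomials as a route to improving TPM. Without truncation, these need only about $\sqrt{\alpha/\eps}$ matrix--vector products. Theorem~\ref{thm:seth} shows that, under randomized SETH, no algorithm that is polynomial in the other parameters can keep this square-root dependence in its total runtime.

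Some cases remain open. Theorem~\ref{thm:query} does not cover $M\ge(\alpha/\eps)^2$, and for $p>1$ it does not match the dependence of the upper bound on $M$. For explicit Pauli inputs, we have not shown that the exponents of $M$ and $\norm{\psi}_1$ are optimal, and the algebraic structure of Pauli strings might allow further savings. Finally, our upper bounds count arithmetic operations, as those of \cite{CWZ} do, and we have not analyzed rounding errors.

\appendix

\section{Proofs of the circuit and address lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
The circuit is a form of amplitude estimation with a compressed control register. Put
\[
C\coloneqq\mathsf HZ_1\cdots\mathsf HZ_k\mathsf H,\qquad\Pi\coloneqq2\ket{0}\bra{0}-I,\qquad W\coloneqq C\Pi C^\dagger\Pi,
\]
and write $\forr(X)=\cos\theta$. The matrix $W$ is the product of the reflections about $C\ket{0}$ and $\ket{0}$. Hence $\ket{0}$ is a combination of eigenvectors of $W$ with eigenvalues $e^{\pm2\mathrm i\theta}$.

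Take $R$ control qubits in the state $\ket{0^R}$. Apply a Hadamard gate to each, apply $W^j$ to the target when the controls have Hamming weight $j$, and apply a Hadamard gate to each control again. For either eigenvalue, the controls end in a product state in which each qubit is $0$ with probability $\cos^2\theta$. So the number of zeros is binomial with parameters $R$ and $\forr(X)^2$. The second parameter is at least $2^{-10k}$ if $F(X)=1$, and at most $2^{-10k}/4$ if $F(X)=0$. By Hoeffding's inequality, for some $R=O(\log N)$ with $R+1$ a power of two, comparing the number of zeros with $2^{-10k}R/2$ gives $F(X)$ with error probability at most $1/(4N^2)$.

Add the outcome of this comparison to the answer qubit, and undo the earlier operations. The result is within distance $2\sqrt{1/(4N^2)}=1/N$ of $\ket{y\oplus F(X)}\ket{0}$.

The controls never leave the symmetric subspace, which has an orthonormal basis indexed by the Hamming weights $j=0,\dots,R$. We therefore replace them by a register of $\log_2(R+1)=O(\log\log N)$ qubits that holds $j$. The total dimension is then $2(R+1)N$. The layers of Hadamard gates on the controls and the comparison become fixed gates. To apply $W^j$, we apply $W$ controlled on $j\ge j'$ for each $j'=1,\dots,R$. Each controlled $W$ is a product of $O(\log N)$ controlled one-qubit Hadamard gates, two controlled copies of $\Pi$, and $2k$ controlled matrices $Z_i$. The first two kinds are fixed gates, and the last kind are query gates.
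\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:address}]
Suppose that the algorithm reads at most $Q$ bits and never reads a bit twice. We first remove the encoding and then apply a hybrid argument.

\emph{Short prefixes reveal little.} Encode a sign $\sigma$ at random as follows. Choose the $\ell$ values uniformly subject to having product $\sigma$, and then choose each share independently and uniformly given its value. Call the first $m/64$ bits of a share its prefix. Let $\mathcal D_\pm$ be the law of the prefix of a uniform share of value $\pm1$.

Suppose that $j<m/64$ bits have been seen and that $a$ of them equal $+1$. The next bit is $+1$ with probability
\[
p_\pm=\frac{(m\pm\sqrt m)/2-a}{m-j}.
\]
Since $m\ge64$, both numbers lie in $[1/4,3/4]$, and they differ by at most $2/\sqrt m$. The relative entropy between the two laws of the next bit is thus at most $(p_+-p_-)^2/(p_-(1-p_-))\le64/(3m)$. By the chain rule, the relative entropy of $\mathcal D_+$ with respect to $\mathcal D_-$ is at most $1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$.

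The joint law of the $\ell$ prefixes in the encoding of $\sigma$ is
\[
\Bigl(\frac{\mathcal D_++\mathcal D_-}2\Bigr)^{\otimes\ell}+\sigma\Bigl(\frac{\mathcal D_+-\mathcal D_-}2\Bigr)^{\otimes\ell}.
\]
The laws for $\sigma=+1$ and $\sigma=-1$ are therefore within total variation distance $2^{-\ell}$. Both have full support.

\emph{Removing the encoding.} Given query access to $X_1,\dots,X_c$, we simulate the algorithm on a random encoding. The law of the encoding is invariant under permuting the bits within each share. So we may answer the $j$th query to a share with its $j$th bit, whichever position was requested, without changing the law of the run.

The simulator draws all prefixes as though every sign were $+1$. When a query first goes beyond a prefix in the encoding of some sign, the simulator queries that sign. It then draws the remaining bits of those $\ell$ shares from the correct conditional law, given the sign and the prefixes. It makes at most $Q'\coloneqq64Q/m$ queries. Only the law of the prefixes is incorrect, so the simulated run is within total variation distance $ckN2^{-\ell}\le1/20$ of a true run. On every input, its list therefore contains the address with probability at least $1/3-1/20>1/4$. We cut the list off after $mN$ strings, which does not affect true runs.

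\emph{The hybrid argument.} Consider the zero-sum game in which one player picks a deterministic decision tree $A$ of depth at most $Q'$ with outputs in $\{0,1\}$. The other player picks $(X^0,X^1)\in F^{-1}(0)\times F^{-1}(1)$, and the first player receives $A(X^1)-A(X^0)$.

Suppose that the value of the game is at most $1/(20c)$. Let $\mathcal M_0$ and $\mathcal M_1$ be the marginals of an optimal strategy of the second player. For any randomized algorithm with at most $Q'$ queries, the acceptance probability under $\mathcal M_1$ exceeds that under $\mathcal M_0$ by at most $1/(20c)$. For $z\in\{0,1\}^c$, let $\Pr_z$ refer to the simulator run on independent inputs $X_i\sim\mathcal M_{z_i}$. Changing one input distribution at a time gives
\[
\tfrac14<\Pr\nolimits_z[z\text{ is listed}]\le\Pr\nolimits_{0^c}[z\text{ is listed}]+\tfrac1{20}.
\]
The average of the right side over $z$ is at most $mN2^{-c}+1/20\le1/10$, by \eqref{eq:cl}. This is a contradiction.

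So the value of the game exceeds $1/(20c)$. By the minimax theorem, some randomized tree of depth at most $Q'$ has an acceptance probability on each $1$-input that exceeds its acceptance probability on each $0$-input by at least $1/(20c)$. Repeating it $O(c^2)$ times computes $F$ with error at most $1/3$. Theorem~\ref{thm:BS} now gives $c^2Q'=\Omega((N/\log N)^{1-1/k})$. Since $c=O(\log N)$, we conclude that $Q=\Omega(mN^{1-1/k}/\log^3N)$.
\end{proof}

\end{document}
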